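# Persistent Zooming Methods for Smooth Unstructured Nonconvex-Nonconcave Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast methods for nonconvex-nonconcave minimax problems rely on some form of monotonicity. Without it, one falls back on exhaustive search or on Brouwer fixed-point algorithms. This paper shows that every smooth minimax problem can be solved much faster than that. We propose a method, named persistent zooming (PZ), that locates a stationary point from the sublevel sets of a coarse model of the objective. For an $L$-smooth problem in $d$ variables with initial duality gap $\Delta$, it finds an $\epsilon$-stationary point with $\mathcal O_d((\sqrt{L\Delta}/\epsilon)^d)$ queries, the square root of the cost of exhaustive search. If the gradient is bounded by $G$, then $\tilde{\mathcal O}_d((G/\epsilon)^d)$ queries suffice, and $L$ enters only through a logarithm. When the players have equally many variables, we prove that the exponent $d$ in both bounds is optimal up to an additive $4$, even for randomized methods that use derivatives of all orders. On the unit cube, PZ needs $\mathcal O_d((L/\epsilon)^{d/2})$ queries, whereas variational inequalities need $\Omega_d((L/\epsilon)^{d-1})$. For fixed $d$ and $G/\epsilon$, this separation becomes exponential.

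## 1 Introduction

Training a generative adversarial network or a robust classifier leads to a minimax problem

$$
\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y), \tag{1}
$$

in which $f$ is smooth but need not be convex in $x$ or concave in $y$. Let $z=(x,y)$ and $d=d_x+d_y$ with $d_x,d_y\ge1$, and let $F=(\nabla_xf,-\nabla_yf)$ be the saddle gradient. We seek an $\epsilon$-stationary point, that is, a point with $\|Fz\|\le\epsilon$.

Lee and Kim [19] solved this problem at an accelerated rate when $F$ is negative comonotone. They also gave a smooth function on which every method that moves in the span of its saddle gradients fails. They asked for a different class of methods that finds a stationary point of any smooth problem. This paper constructs such a method and determines how efficient it can be.

The natural candidates are fixed-point algorithms, which treat $F$ as an arbitrary Lipschitz operator. On the unit cube their complexity is $\Theta_d((L/\epsilon)^{d-1})$ [6, 7, 16]. Recent hardness results [3, 4, 9] place minimax problems in the same complexity class as fixed-point problems, which suggests that nothing is lost by forgetting $f$. We show that a great deal is lost.

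The reason is a difference of scales. Following the direction of $F$ requires samples at spacing $\epsilon/L$. On a cube of side $r$, however, a slope of $\epsilon$ changes $f$ by $\epsilon r$. Samples at the much larger spacing $\sqrt{\epsilon r/L}$ determine $f$ to that accuracy. They cannot tell whether the gradient is small between the samples. We prove that they nevertheless identify a smaller cube in which the search can safely continue.

This paper makes the following contributions.

- We propose the persistent zooming (PZ) method. It solves every smooth problem (1) with a finite initial duality gap using the square root of the number of queries of exhaustive search.
- For bounded gradients and fixed $d$, we show that its queries and arithmetic operations are polynomial in $G/\epsilon$ and $\log(L\Delta/\epsilon^2)$.
- We extend PZ to box constraints and to oracles that return only $F$. This separates minimax problems from variational inequalities in the same oracle model.
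- We prove a lower bound for all randomized methods. For balanced players it matches both upper bounds for (1) up to an additive constant in the exponent.

## 2 Related work

### 2.1 Methods for structured minimax problems

EG+ converges under the weak Minty condition [10], and FEG attains an $\mathcal O(1/k^2)$ rate on the squared gradient norm under negative comonotonicity [19]. The admissible range of the non-monotonicity parameter was enlarged in [1]. These guarantees are dimension-free, but each needs an inequality that a general saddle gradient violates.

### 2.2 Methods and lower bounds for unstructured problems

For minimization, Vavasis [23] used a coarse grid of function values to speed up the search for a stationary point in low dimension. This was refined in [5, 17]. Those arguments rely on descent, which does not lead to a saddle point.

For minimax problems, exponential lower bounds were first proved under joint constraints [9]. Under product constraints, PPAD-hardness is due to [3], and a query lower bound $2^{d^{\Omega(1)}}$ for $\epsilon=1/\mathrm{poly}(d)$ is due to [4]. In the plane, [18] proves a deterministic $\Omega(\epsilon^{-1/2})$ bound, and [18, 25] prove computational hardness. The latter results do not conflict with ours, since our running time is polynomial in $G/\epsilon$ and not in its logarithm.

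The best published general upper bound on the cube that we know of comes from applying a fixed-point algorithm [6] to the projected descent-ascent map. Table 1 compares the bounds.

**Table 1:** Query complexity for fixed $d$. A tilde hides powers of $\log(L\Delta/\epsilon^2)$ or $\log(L/\epsilon)$.

| Domain | Result | $L$-smooth | Also $\lVert F\rVert\le G$ |
|---|---|---|---|
| $\mathbb R^d$ | Exhaustive search | $\mathcal O((\sqrt{L\Delta}/\epsilon)^{2d})$ | same |
| $\mathbb R^d$ | PZ (this paper) | $\mathcal O((\sqrt{L\Delta}/\epsilon)^{d})$ | $\tilde{\mathcal O}((G/\epsilon)^d)$ |
| $\mathbb R^d$, $d_x=d_y$ | Lower bound (this paper) | $\Omega((\sqrt{L\Delta}/\epsilon)^{d-4})$ | $\Omega((G/\epsilon)^{d-4})$ if $G^2\le L\Delta$ |
| $[0,1]^d$ | General operators [6, 7] | $\Theta((L/\epsilon)^{d-1})$ | same if $G\ge2\sqrt d\,\epsilon$ |
| $[0,1]^d$ | PZ-B (this paper) | $\mathcal O((L/\epsilon)^{d/2})$ | $\tilde{\mathcal O}((G/\epsilon)^d)$ |

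### 2.3 Topological tools

Several of our ingredients are classical. The initialization is the linking argument of Rabinowitz's saddle point theorem [20]. Adding small perturbations on shrinking sets follows Ekeland's variational principle [12]. Lifetimes of homology classes, their computation and their stability come from persistent homology [8, 11]. The longest life of a class, and partition-of-unity arguments for minimax values, are standard in symplectic topology [13, 14, 21, 22, 24]. The new step is a localization lemma that can be iterated on coarse samples, together with the resulting algorithm.

## 3 Preliminaries

We use two assumptions on (1). Norms without a subscript are Euclidean.

**Assumption 1** ($L$-smoothness). The function $f$ is differentiable and $\|Fz-Fz'\|\le L\|z-z'\|$ for all $z,z'$.

**Assumption 2** (Finite duality gap). The initial point $z_0=(x_0,y_0)$ satisfies
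$$\sup_y f(x_0,y)-\inf_x f(x,y_0)\le\Delta .$$

We write $G\in(0,\infty]$ for a known bound on $\|F\|$, allowing $G=\infty$. Assumption 2 is the minimax counterpart of the usual assumption $f(x_0)-\inf f\le\Delta$ in nonconvex minimization.

**Example 1.** Assumption 2 holds for every bounded $f$. This includes the worst-case function of [19, Section 8]. It also holds for $h(x,y)+\lambda\|x\|^2-\lambda\|y\|^2$ with any Lipschitz $h$ and any $\lambda>0$.

For functions $u\le v$ on a set $E\subseteq\mathbb R^d$, define

$$M^E_a(u,v)=H_*\big(E\cap\{u<a\},\,E\cap\{v<a\}\big),$$

using singular homology over $\mathbb F_2$. For $t\ge0$, inclusion induces a map $S_t:M^E_a(u,v)\to M^E_{a+t}(u,v)$. The *lifetime* of the pair is

$$\tau_E(u,v)=\inf\{t\ge0:\ S_t=0\text{ for every }a\}.$$

We omit $E$ when $E=\mathbb R^d$. All cubes are closed and axis-parallel. A pair is *supported in* a cube $Q$ if $u\le v$ are continuous on $\mathbb R^d$ and agree outside the interior of $Q$.

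**Lemma 3.1.** *The lifetime has the following properties.*

(a) $\tau_E(u,v)\le\sup_E(v-u)$.

(b) *If $u'\le v'$ and $|u-u'|,|v-v'|\le\delta$ on $E$, then $|\tau_E(u,v)-\tau_E(u',v')|\le2\delta$.*

(c) *If $u\le v\le w$, then $\tau_E(u,w)\le\tau_E(u,v)+\tau_E(v,w)$.*

(d) *Let $C_1,\dots,C_l$ be cubes with disjoint interiors. If continuous $u\le v$ agree outside these interiors, then $\tau(u,v)=\max_i\tau_{C_i}(u,v)$.*

(e) *If $(u,v)$ is supported in a cube $Q$ with center $(\bar x,\bar y)$, then*
$$\tau(u,v)\ge\min_{(x,\bar y)\in Q}v(x,\bar y)-\max_{(\bar x,y)\in Q}u(\bar x,y).$$

(f) *Let $(u,v)$ be supported in $Q$. If, on $Q$, both functions are nondecreasing in some coordinate $z_i$, or both are nonincreasing in it, then $\tau(u,v)=0$.*

(See Appendix A.) By (f), a positive lifetime on a small cube certifies near-stationarity. By (b), this certificate can be checked from approximate function values.

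## 4 Persistent zooming (PZ) method for smooth minimax problems

PZ maintains a cube $Q_k$ of side $r_k$ and a pair $(u_k,v_k)$ supported in it. Both functions are $f$ plus a known perturbation of small slope. Set

$$
D=d+1,\qquad \bar\epsilon=\frac{\epsilon}{2d},\qquad \epsilon_k=\frac{\bar\epsilon}{(k+1)(k+2)},\qquad r_k=\frac{r_0}{(4D)^k},\qquad \eta_k=\frac{\epsilon_kr_k}{2D}.
$$

Then $\sum_{k\ge0}\epsilon_k=\bar\epsilon$ and $\eta_{k+1}\le\eta_k/(4D)$. The first cube $Q_0$ has center $z_0$ and side $r_0=8\Delta/\epsilon_0$. The first pair is

$$
u_0,v_0=f+\frac{\epsilon_0}{2}\Big[\|x-x_0\|_\infty-\|y-y_0\|_\infty\mp\Big(\frac{r_0}{2}-\|z-z_0\|_\infty\Big)_+\Big], \tag{2}
$$

with the minus sign for $u_0$.

At iteration $k$, consider the $D$ shifted grids with vertex sets $r_k\big(\mathbb Z^d+\frac jD(1,\dots,1)\big)$ for $j=1,\dots,D$. Let $\mathcal G_j$ consist of the cubes of the $j$th grid that meet $Q_{k-1}$. Define

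$$
\phi_C(z)=\min\{\eta_k,\ \epsilon_k\operatorname{dist}_\infty(z,\mathbb R^d\setminus C)\},\qquad B_0=0,\qquad B_j=\max\Big\{B_{j-1},\max_{C\in\mathcal G_j}\phi_C\Big\}.
$$

The *candidates* are the triples

$$
\big(C,\ \ w+B_{j-1},\ \ w+\max\{B_{j-1},\phi_C\}\big),\qquad w\in\{u_{k-1},v_{k-1}\},\quad 1\le j\le D,\quad C\in\mathcal G_j. \tag{3}
$$

Each candidate pair is supported in its cube $C$. That cube lies in $2Q_{k-1}$, the concentric cube of side $2r_{k-1}$.

---

**Algorithm 1** Persistent zooming (PZ) method

**Input:** $z_0$, $L$, $\Delta$, $G$, $\epsilon$.

Define $(Q_0,u_0,v_0)$ by (2). Let $K$ be the first index with $r_K\le\bar\epsilon/(dL)$.

**for** $k=1,\dots,K$ **do**

1. Query $f$ on a uniform grid of $2Q_{k-1}$ with
$$N_k=\Big\lceil\min\big\{(128D^4Lr_{k-1}/\epsilon_k)^{1/2},\ 256D^4G/\epsilon_k\big\}\Big\rceil$$
intervals per side.
2. From these values, estimate the lifetime of each candidate (3) to within $\eta_k/(8D)$.
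3. Let $(Q_k,u_k,v_k)$ be a candidate with the largest estimate.

**Output:** the center $\hat z$ of $Q_K$.

---

Step 2 is a finite linear algebra computation, described in Lemma 7.2. The following theorem is proved in Section 7.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $0<\epsilon\le\min\{G,\sqrt{L\Delta}\}$. Then $K\le4+\ln(L\Delta/\epsilon^2)$, and PZ returns a point with $\|F\hat z\|\le\epsilon$ using at most*

$$
d^{\mathcal O(d)}\,\min\Big\{\Big(\frac{\sqrt{L\Delta}}{\epsilon}\Big)^{d},\ K^{2d+1}\Big(\frac G\epsilon\Big)^d\Big\} \tag{4}
$$

*evaluations of $f$. For fixed $d$ and finite $G$, its number of arithmetic operations is polynomial in $G/\epsilon$ and $K$.*

### 4.1 Comparison to exhaustive search

The output lies within $\mathcal O_d(\Delta/\epsilon)$ of $z_0$. Searching this region at spacing $\epsilon/L$ costs $\mathcal O_d((L\Delta/\epsilon^2)^d)$ queries. The first term of (4) is the square root of that cost.

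### 4.2 Comparison to the lower complexity bound

The next theorem shows that there is little room for further improvement. Its proof is in Section 8.

**Theorem 4.2.** *Suppose that $m=\min\{d_x,d_y,\lfloor(d-1)/2\rfloor\}\ge2$. There is $c_m>0$ with the following property. Let*
$$\Lambda=\min\{G,\sqrt{L\Delta}\}/\epsilon\ \ge\ 1/c_m .$$
*Consider a randomized method whose oracle returns $f$ and all of its derivatives that exist at the query point. Suppose it finds an $\epsilon$-stationary point with probability at least $2/3$ for every $f$ satisfying Assumptions 1 and 2 and $\|F\|\le G$. Then it makes at least $c_m\Lambda^{2m-2}$ queries in the worst case.*

The exponent is $d-4$ when $d_x=d_y$, and $d-3$ when $|d_x-d_y|=1$. Up to logarithms, the complexity for balanced players therefore lies between $\Lambda^{d-4}$ and $\Lambda^d$ for all values of $L$, $\Delta$ and $G$.

## 5 PZ under box constraints

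Let $f$ satisfy Assumption 1 on $Z=[0,1]^d$. Let $P$ denote coordinatewise projection onto $[0,1]$, and let $N_Z$ be the normal cone. The stationarity measure is now $\operatorname{dist}(0,Fz+N_Z(z))$.

Choose $\Gamma\ge\max_Zf-\min_Zf+\epsilon$. We take $\Gamma=dG+\epsilon$ when $G<\infty$. Otherwise, $L$ and the values of $f$ at the $2^d$ vertices provide such a number, by (7) below.

The resulting variant, named PZ-B, changes only the initialization and the output. It starts from $Q_0=[-1,2]^d$, $r_0=3$, and

$$
u_0,v_0=f(Pz)+\Gamma\Big[\|x-Px\|_1-\|y-Py\|_1\mp\tfrac12\big(1-\|z-Pz\|_\infty\big)_+\Big]. \tag{5}
$$

Accordingly, Step 1 samples $f$ on $P(2Q_{k-1})$. Write $Q_K=\prod_iI_i$. The output has $\hat z_i=0$ if $I_i$ meets $(-\infty,0]$, and $\hat z_i=1$ if $I_i$ meets $[1,\infty)$. Otherwise $\hat z_i$ is the midpoint of $I_i$.

**Theorem 5.1.** *For $0<\epsilon\le\min\{G,L\}$, PZ-B has $K\le3+\ln(L/\epsilon)$. It returns $\hat z\in Z$ with $\operatorname{dist}(0,F\hat z+N_Z(\hat z))\le\epsilon$ using at most*

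$$d^{\mathcal O(d)}\min\big\{(L/\epsilon)^{d/2},\ K^{2d+1}(G/\epsilon)^d\big\}$$

*evaluations of $f$. For fixed $d$ and finite $G$, its number of arithmetic operations is polynomial in $G/\epsilon$ and $K$.*

(See Appendix B.)

### 5.1 Comparison to fixed-point methods

A map $\mathsf g:\{-N,\dots,N\}^m\to\{0,\pm e_1,\dots,\pm e_m\}$ is a *discrete Brouwer function* if it satisfies two conditions:

- $\nu+\mathsf g(\nu)$ lies in the grid for every grid point $\nu$;
- no two points at $\ell_\infty$-distance one receive opposite nonzero vectors.

Such a map always has a zero. We use the following published bound.

**Fact 5.2** (Chen and Teng [7]). *For fixed $m\ge2$, finding a zero of a discrete Brouwer function with probability $2/3$ requires $\Omega_m(N^{m-1})$ randomized queries.*

**Example 2.** Take $m=d$, let $g$ be the multilinear interpolant of $\mathsf g$ rescaled to $Z$, and put $F=-2\sqrt d\,\epsilon g$. Then $\|F\|\le2\sqrt d\,\epsilon$, and $F$ is $\mathcal O_d(\epsilon N)$-Lipschitz. In a cell with no zero vertex there is no cancellation, so $\|g\|_1=1$ and $\|F\|\ge2\epsilon$. The normal cone cannot reduce this residual, because $g$ never points out of $Z$. General operators therefore need $\Omega_d((L/\epsilon)^{d-1})$ queries, even when $G=2\sqrt d\,\epsilon$.

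For saddle gradients with the same parameters, Theorem 5.1 needs only a power of $\log(L/\epsilon)$ queries.

## 6 PZ with the saddle gradient only

The separation does not depend on access to function values. Lifetimes do not change when a constant is added to $f$, and differences of $f$ can be recovered by integrating $F$.

**Theorem 6.1.** *Suppose that the oracle returns only $F$.*

(i) *PZ and PZ-B can be implemented deterministically with $\mathcal O_d((\sqrt{L\Delta}/\epsilon)^{d+1})$ and $\mathcal O_d((L/\epsilon)^{(d+1)/2})$ queries, respectively.*

(ii) *For finite $G$, both can be implemented with $\tilde{\mathcal O}_d((G/\epsilon)^{d+2})$ queries and success probability at least $2/3$.*

(See Appendix C.) By Example 2, part (i) beats every method for general operators when $d\ge4$. Part (ii) gives an exponential separation for every fixed $d\ge2$.

## 7 Complexity analysis with localization lemma

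Our analysis rests on two lemmas, proved in Appendix D. The first shows that a long lifetime can always be transferred to a smaller cube. The loss is a factor $2D$, regardless of how many small cubes there are.

**Lemma 7.1.** *If $(u_{k-1},v_{k-1})$ is supported in $Q_{k-1}$ and has lifetime at least $\eta_k$, then some candidate (3) has lifetime at least $\eta_k/(2D)$.*

The second shows that the samples are enough to find such a cube.

**Lemma 7.2.** *Step 2 of PZ and PZ-B can be carried out without further queries. For fixed $d$ and finite $G$, it takes a number of arithmetic operations polynomial in $G/\epsilon$ and $K$.*

### 7.1 Complexity analysis for PZ

*Proof of Theorem 4.1.* Since $\epsilon_0r_0/4=2\Delta$, on $Q_0$ we have
$$u_0(x_0,y)=f(x_0,y)-2\Delta,\qquad v_0(x,y_0)=f(x,y_0)+2\Delta .$$
Lemma 3.1(e) and Assumption 2 give $\tau(u_0,v_0)\ge3\Delta\ge\eta_1$.

Suppose that $\tau(u_{k-1},v_{k-1})\ge\eta_k$. By Lemmas 7.1 and 7.2, the selected candidate satisfies

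$$
\tau(u_k,v_k)\ge\frac{\eta_k}{2D}-2\cdot\frac{\eta_k}{8D}=\frac{\eta_k}{4D}\ge\eta_{k+1}. \tag{6}
$$

By induction, $\tau(u_K,v_K)>0$.

The perturbations in (2) are $\epsilon_0$-Lipschitz in each coordinate, and those added at iteration $k$ are $\epsilon_k$-Lipschitz. Hence $u_K-f$ and $v_K-f$ are $\bar\epsilon$-Lipschitz in each coordinate. On $Q_K$, each $\partial_if$ differs from $\partial_if(\hat z)$ by at most $L\sqrt d\,r_K\le\bar\epsilon$.

If $|\partial_if(\hat z)|>2\bar\epsilon$ for some $i$, then $u_K$ and $v_K$ would both be monotone in $z_i$ on $Q_K$, in the same direction. This contradicts Lemma 3.1(f). Therefore $\|F\hat z\|\le2\sqrt d\,\bar\epsilon\le\epsilon$.

It remains to count queries. Since $r_0=32d\Delta/\epsilon$,
$$K=\big\lceil\log_{4D}(64d^3L\Delta/\epsilon^2)\big\rceil\le4+\ln(L\Delta/\epsilon^2).$$
For $k\le K$, both expressions in the definition of $N_k$ are at least one. Thus $N_k+1$ is at most three times either of them. The first expression gives

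$$
\sum_{k=1}^K(N_k+1)^d\le d^{\mathcal O(d)}\Big(\frac{Lr_0}{\epsilon}\Big)^{d/2}\sum_{k\ge1}\Big(\frac{(k+1)(k+2)}{(4D)^{k-1}}\Big)^{d/2}.
$$

The last sum is at most $8^{d/2}$, because $d\ge2$ and $4D\ge12$. This is the first term of (4). The second expression gives $N_k+1\le d^{\mathcal O(1)}K^2G/\epsilon$, and hence the second term. The operation count follows from Lemma 7.2. ∎

## 8 Discussion: lower complexity bound for all methods

The lower bound uses a function that is periodic in one minimizing variable $s$. During each period, two coordinate subspaces are folded into manifolds that fill a region of diameter $\Theta(n)$. Their intersection encodes a zero of a discrete Brouwer function on a grid of side $\Theta(n^2)$. Away from this intersection, $f$ decreases in $s$ whenever its other partial derivatives are small. Reductions from Brouwer-type problems also underlie [3, 4, 9]. The folding is what preserves the exponent here.

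**Lemma 8.1.** *Fix $m\ge2$. There are constants $c>0$ and $C\ge1$ such that the following holds for every integer $n\ge1$ and $N=(4n+1)n$. Each discrete Brouwer function $\mathsf g$ on $\{-N,\dots,N\}^m$ determines a $C^\infty$ function $f_{\mathsf g}$ on $\mathbb R^{m+1}\times\mathbb R^m$ with three properties.*

(i) *$\|\nabla f_{\mathsf g}\|\le C$ and $\|\nabla^2f_{\mathsf g}\|\le C$, and the duality gap at the origin is at most one.*

(ii) *The value and all derivatives of $f_{\mathsf g}$ at any point are determined by at most $2^m$ queries to $\mathsf g$.*

(iii) *From any point with $\|\nabla f_{\mathsf g}\|\le c/n$, a zero of $\mathsf g$ can be found with at most $2^m$ queries.*

(See Appendix E.)

*Proof of Theorem 4.2.* Exchanging the players and replacing $f$ by $-f$ preserves the problem class, and so does adding unused variables. We may therefore assume that $d_x=m+1$, $d_y=m$ and $z_0=0$. Set

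$$n=\lfloor c\Lambda/C\rfloor,\qquad \ell=\sqrt{\Delta/L},\qquad A=\Lambda\epsilon/C,\qquad f(z)=A\ell\,f_{\mathsf g}(z/\ell).$$

Here $n\ge1$ if $c_m$ is small enough. The gradient of $f$ is bounded by $AC\le G$, its Hessian by $AC/\ell\le L$, and its duality gap by $A\ell\le\Delta$.

An $\epsilon$-stationary point of $f$ gives a point with $\|\nabla f_{\mathsf g}\|\le C/\Lambda\le c/n$. A method using $T$ queries thus finds a zero of $\mathsf g$ with at most $2^m(T+1)$ queries. By Fact 5.2,
$$T+1=\Omega_m(N^{m-1})=\Omega_m(\Lambda^{2m-2}),$$
which proves the claim for small enough $c_m$. ∎

The construction also bounds the derivatives of every higher order independently of $n$. Additional smoothness assumptions therefore cannot remove the $\epsilon^{-(2m-2)}$ dependence.

## 9 Conclusion

This paper developed the PZ method, which finds a stationary point of any smooth minimax problem with a finite duality gap. For balanced players, it determined the exponent of the query complexity to be $d-\mathcal O(1)$. It also showed that, in fixed dimension, minimax problems are much easier than general variational inequalities, and exponentially easier when $G/\epsilon$ is fixed.

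Three questions remain open: the additive constant in the exponent, the exponent for players of very different sizes, and a matching lower bound under box constraints.

## Appendix

### A Proof for Section 3

#### A.1 Proof of Lemma 3.1

We use homotopy invariance, excision, and the exact sequence of a triple [2, Section 2.1]. For $u\le v\le w$, the last of these reads

$$M_a(v,w)\to M_a(u,w)\to M_a(u,v)\xrightarrow{\ \partial\ }M_a(v,w),$$

and all its maps commute with $S_t$.

(a) For $t=\sup_E(v-u)$, we have $\{u<a\}\subseteq\{v<a+t\}$ within $E$. Hence $S_t=0$.

(b) The map $S_{t+2\delta}$ for $(u,v)$ factors as
$$M_a(u,v)\to M_{a+\delta}(u',v')\xrightarrow{S_t}M_{a+\delta+t}(u',v')\to M_{a+2\delta+t}(u,v).$$
This gives one inequality, and symmetry gives the other.

(c) Let $\alpha>\tau_E(u,v)$ and $\beta>\tau_E(v,w)$. For $h\in M_a(u,w)$, the class $S_\alpha h$ maps to zero in $M_{a+\alpha}(u,v)$. By exactness it comes from $M_{a+\alpha}(v,w)$, so $S_{\alpha+\beta}h=0$.

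(d) Let $U$ be relatively open in $E$ and contain $E\cap\{u\ne v\}$. The relatively open sets $U\cap\{u<a\}$ and $E\cap\{v<a\}$ cover $E\cap\{u<a\}$. By excision, the inclusion $M^U_a(u,v)\to M^E_a(u,v)$ is an isomorphism.

Apply this with $E=\mathbb R^d$ and $U=\bigcup_i\operatorname{int}C_i$, and then with $E=C_i$ and $U=\operatorname{int}C_i$. We obtain $M_a(u,v)\cong\bigoplus_iM^{C_i}_a(u,v)$, compatibly with $S_t$.

(e) By (d), we may work in $Q$. Let $W=Q\cap\{x=\bar x\}$, and suppose that
$$\max_Wu<a<a'\le\min_{Q\cap\{y=\bar y\}}v.$$
Since $u=v$ on the relative boundary $\partial W$, inclusions followed by $(x,y)\mapsto y-\bar y$ give maps

$$H_*(W,\partial W)\to M^Q_a(u,v)\to M^Q_{a'}(u,v)\to H_*(\mathbb R^{d_y},\mathbb R^{d_y}\setminus\{0\}).$$

In degree $d_y$, their composite is an isomorphism between copies of $\mathbb F_2$. Hence $S_{a'-a}\ne0$.

(f) Slide $Q$ along the $i$th coordinate onto a facet, in the direction in which neither function increases. This homotopy maps both sublevel sets into themselves. On the facet the two sets coincide, because $u=v$ there. Thus $M^Q_a(u,v)=0$ for every $a$, and (d) completes the proof. ∎

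### B Proof for Section 5

#### B.1 Proof of Theorem 5.1

The pair (5) is supported in $Q_0$. When $x$ is at the center of $Q_0$, the bracket for $u_0$ is at most $-1/2$. When $y$ is at the center, the bracket for $v_0$ is at least $1/2$. Lemma 3.1(e) gives
$$\tau(u_0,v_0)\ge\Gamma-(\max_Zf-\min_Zf)\ge\epsilon\ge\eta_1.$$
The induction (6) then yields $\tau(u_K,v_K)>0$.

Since $r_K<1$, the output is well defined and lies in $P(Q_K)$. Hence $\|F(Pz)-F\hat z\|\le\bar\epsilon$ on $Q_K$. Also, $u_K$ and $v_K$ each differ from $u_0$ or $v_0$ by a function that is $\bar\epsilon$-Lipschitz in each coordinate.

Suppose that $\hat z_i>0$ and $(F\hat z)_i>2\bar\epsilon$. Then $I_i\subset(0,\infty)$. Let $\varsigma=1$ if $i$ is a minimizing coordinate and $\varsigma=-1$ otherwise. We bound the slopes of $\varsigma u_K$ and $\varsigma v_K$ in $z_i$ on $Q_K$.

- Where $z_i\le1$, the bracket in (5) does not depend on $z_i$. The slopes are at least $(F\hat z)_i-2\bar\epsilon>0$.
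- Where $z_i\ge1$, the term $f(Pz)$ does not depend on $z_i$, and $\varsigma$ times the bracket has slope at least $1/2$. The slopes are at least $\Gamma/2-\bar\epsilon>0$.

This contradicts Lemma 3.1(f). Therefore $(F\hat z)_i\le2\bar\epsilon$ whenever $\hat z_i>0$. Symmetrically, $(F\hat z)_i\ge-2\bar\epsilon$ whenever $\hat z_i<1$. It follows that $\operatorname{dist}(0,F\hat z+N_Z(\hat z))\le2\sqrt d\,\bar\epsilon\le\epsilon$.

Finally, $K=\lceil\log_{4D}(6d^2L/\epsilon)\rceil\le3+\ln(L/\epsilon)$, and the counts in Section 7.1 apply with $r_0=3$. ∎

### C Proof for Section 6

#### C.1 Proof of Theorem 6.1

Use $J=2N_k$ intervals per side, so that the mesh is at most $h=2r_{k-1}/J$. By (7), the interpolation error is at most $\delta_k/2$, where $\delta_k=\eta_k/(32D)$. For Appendix D.2 to apply, it suffices to know the grid values to within $\delta_k/2$, up to one common constant.

(i) Run the method with $G=\infty$. Join every grid point to a fixed corner by a spanning tree of depth at most $dJ$. On each edge, integrate the relevant partial derivative by the midpoint rule with $J$ pieces.

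The error on one edge is at most $Lh^2/(4J)$. Along a path it is therefore at most $Ldh^2/4\le\delta_k/2$. This takes at most $(J+1)^{d+1}$ queries, and summing as in Section 7.1 proves (i). For PZ-B, one may take $\Gamma=d\|F(0)\|+dL+\epsilon$.

(ii) For a grid point $z$ and the fixed corner $z'$,
$$f(z)-f(z')=\mathbb E\,\langle\nabla f(z'+t(z-z')),\,z-z'\rangle,$$
where $t$ is uniform on $[0,1]$. The integrand is bounded by $2\sqrt d\,Gr_{k-1}=\mathcal O_d(K^2G/\epsilon)\,\delta_k$. By Hoeffding's inequality and a union bound, $\tilde{\mathcal O}_d((G/\epsilon)^2)$ samples per grid point make all estimates accurate with probability at least $2/3$. Here the tilde also hides $\log(G/\epsilon)$. There are $\tilde{\mathcal O}_d((G/\epsilon)^d)$ grid points in total. ∎

### D Proofs for Section 7

#### D.1 Proof of Lemma 7.1

Write $(Q,u,v)=(Q_{k-1},u_{k-1},v_{k-1})$, $\eta=\eta_k$ and $B=B_D$.

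First, $B=\eta$ on $Q$. Indeed, fix $z\in Q$. Each coordinate of $z$ is at distance less than $r_k/(2D)$ from the walls of at most one of the $D$ grids. Since $D>d$, some grid has a cube $C$ with $\operatorname{dist}_\infty(z,\mathbb R^d\setminus C)\ge r_k/(2D)$. For that cube, $\phi_C(z)=\eta$.

Next, we claim that
$$\tau(u,u+B)+\tau(v,v+B)\ge\eta .$$
Suppose not. Choose $\alpha>\tau(u,u+B)$ and $\beta>\tau(v,v+B)$ with $\sigma=\alpha+\beta<\eta$. Since $0\le B\le\eta$, the map $S_\eta$ factors as

$$
M_{a-\eta}(u,v)=M_a(u+\eta,v+\eta)\xrightarrow{i_1}M_a(u+B,v+B)\xrightarrow{i_2}M_a(u,v+B)\xrightarrow{i_3}M_a(u,v).
$$

The map $i_1$ is an isomorphism. This is because both of its pairs are supported in $Q$, so both can be excised to $\operatorname{int}Q$, where they coincide.

Take any $h\in M_a(u,v)$.

- The class $\partial S_\beta h\in M_{a+\beta}(v,v+B)$ is zero. Exactness for $u\le v\le v+B$ gives $S_\beta h=i_3h_1$ for some $h_1$.
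- The image of $S_\alpha h_1$ in $M_{a+\sigma}(u,u+B)$ is zero. Exactness for $u\le u+B\le v+B$ gives $S_\alpha h_1=i_2h_2$ for some $h_2$.

With $h'=i_1^{-1}h_2$, we obtain
$$S_\sigma h=S_\eta h'=S_{\eta-\sigma}(S_\sigma h').$$
Apply the same argument to $h'$ and repeat. It follows that $S_\sigma h$ lies in the image of $S_{l(\eta-\sigma)}$ for every $l\ge1$. Since $v-u$ is bounded, Lemma 3.1(a) shows that this image is zero for large $l$. Hence $\tau(u,v)\le\sigma<\eta$, contrary to the hypothesis. This proves the claim.

Consequently, $\tau(w,w+B)\ge\eta/2$ for some $w\in\{u,v\}$. By Lemma 3.1(c), some $j$ satisfies
$$\tau(w+B_{j-1},w+B_j)\ge\eta/(2D).$$
These two functions agree outside the interiors of the cubes in $\mathcal G_j$. By Lemma 3.1(d), their lifetime is attained on one cube $C\in\mathcal G_j$. On $C$ they coincide with the candidate pair (3), so another application of Lemma 3.1(d) finishes the proof. ∎

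#### D.2 Proof of Lemma 7.2

Let
$$\delta_k=\frac{\eta_k}{32D}=\frac{\epsilon_kr_{k-1}}{256D^3}.$$
Let $\tilde f$ be the multilinear interpolant of the samples, whose mesh is at most $h=2r_{k-1}/N_k$. We can write $\tilde f(z)=\mathbb Ef(V)$, where $V$ is a random vertex of the cell containing $z$, with $\mathbb EV=z$ and $\mathbb E\|V-z\|^2\le dh^2/4$. Hence

$$
|\tilde f-f|\le\min\{Ldh^2/8,\ G\sqrt d\,h/2\}. \tag{7}
$$

By the choice of $N_k$, this is at most $\delta_k$.

Replacing $f$ by $\tilde f$ in a candidate gives known functions $\tilde u\le\tilde v$ on $C$. Divide $C$ into equal subcubes on which both vary by at most $\delta_k$. Let $u^\square(z)$ be the least value of $\tilde u$ at the center of a subcube containing $z$, and define $v^\square$ likewise.

Then $u^\square\le v^\square$, and both are within $2\delta_k$ of the candidate functions. By Lemma 3.1(b) and (d), $\tau_C(u^\square,v^\square)$ estimates the candidate's lifetime to within $4\delta_k=\eta_k/(8D)$.

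The sublevel sets of $u^\square$ and $v^\square$ are unions of closed subcubes, and they change only at the finitely many center values. Their lifetime is therefore determined by the ranks of finitely many maps in cubical homology. Gaussian elimination over $\mathbb F_2$ computes these ranks in time polynomial in the number of cells [15].

For fixed $d$, the number of candidates is constant. If $G<\infty$, then $\tilde u$ and $\tilde v$ are $\mathcal O_d(G)$-Lipschitz, so $\mathcal O_d(K^2G/\epsilon)$ subcubes per side suffice. Each perturbation is a sum of at most $K+1$ explicit terms. This proves the operation count. ∎

### E Proof for Section 8

This appendix proves Lemma 8.1. Constants may depend on $m$, but never on $n$ or $\mathsf g$. We call a smooth function *tame* if its derivatives of each positive order are bounded by such a constant.

#### E.1 A folded curve

Fix a smooth nondecreasing $\lambda$ with $\lambda=0$ on $(-\infty,0]$ and $\lambda=1$ on $[1,\infty)$. Let $R$ be the convolution of $t\mapsto t_+$ with a smooth even probability density supported in $[-\frac12,\frac12]$. For $a\ge0$, put
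$$q_a(t)=R(t-a)-R(-t-a).$$
This function is tame in $(a,t)$, and odd and nondecreasing in $t$. It satisfies $q_0(t)=t$ and $|q_a(t)-t|\le a$, and it vanishes for $|t|\le a-\frac12$. Moreover,

$$
|q_a(t)|\ge\tfrac12\quad\Longrightarrow\quad q_a'(t)=1\ \text{ and }\ t-q_a(t)=a\operatorname{sign}q_a(t). \tag{8}
$$

Let $b=2\pi n+\pi/2$, and define
$$p^+(w)=\sin w,\qquad p^-(w)=\sin w+q_b(w).$$
For $w\ge b-\frac12$, we have $p^-(w)=\cos(w-b)+R(w-b)>\frac34$, because $R(t)\ge t_+$. Since $p^-$ is odd and equals $\sin$ on $[-b+\frac12,b-\frac12]$, both functions satisfy

$$
|p^\pm(w)|\le\tfrac34\quad\Longrightarrow\quad|(p^\pm)'(w)|\ge\tfrac12. \tag{9}
$$

The planar set
$$\Sigma=\{(\xi,w):|q_n(\xi)+\sin w|<\tfrac14\}$$
surrounds a serpentine curve whose horizontal runs have length about $2n$. Define the position along it by
$$\operatorname{pos}(\xi,w)=2nj-(-1)^j\big(\xi-q_n(\xi)\big)\qquad\text{when }|w-j\pi|\le\pi/2,\ j\in\mathbb Z.$$

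Consider a point of $\Sigma$ with $|w-(j+\frac12)\pi|\le\frac12$. There $(-1)^j\sin w>\frac34$, so (8) gives $\xi-q_n(\xi)=-(-1)^jn$. The formulas for $j$ and $j+1$ then both equal $(2j+1)n$. Thus $\operatorname{pos}$ is well defined and tame on $\Sigma$.

For $b-\frac12\le w\le b$, the same calculation gives $\operatorname{pos}=N$. For $w\ge b$, we may take $j\ge2n+1$, so $\operatorname{pos}\ge2nj-n\ge N$. Together with symmetry, this shows that on $\Sigma$,

$$
q_b(w)>0\Rightarrow\operatorname{pos}\ge N,\qquad q_b(w)<0\Rightarrow\operatorname{pos}\le-N. \tag{10}
$$

#### E.2 Encoding the discrete Brouwer function

From now on, $\xi,w\in\mathbb R^m$. Extend $\mathsf g$ to $\mathbb Z^m$ by projecting each coordinate onto $[-N,N]$. Let $\omega(t)=\lambda(t+1)-\lambda(t)$. It vanishes outside $(-1,1)$, and its integer translates sum to one. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-\frac18,\frac18]$, and compactly supported in $(-\frac14,\frac14)$. Define

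$$
g(\xi,w)=\prod_{i}\chi\big(q_n(\xi_i)+\sin w_i\big)\ \sum_{\nu\in\mathbb Z^m}\mathsf g(\nu)\prod_i\omega\big(\operatorname{pos}(\xi_i,w_i)-\nu_i\big),
$$

with $g=0$ if some $(\xi_i,w_i)\notin\Sigma$.

Call $\nu$ *active* if $|\operatorname{pos}(\xi_i,w_i)-\nu_i|<1$ for all $i$. At most $2^m$ points are active, and any two are within $\ell_\infty$-distance one. Their values determine $g$ and all its derivatives at $(\xi,w)$. The map $g$ is tame, and $\|g\|_\infty\le1$.

Fix a constant $0<\mu\le\frac18$ such that the Jacobian of $\mu g$ has norm at most $\frac14$. Set $\gamma=\mu/(2m)$. For $\theta\in[0,3]$, define $H^\pm_\theta:\mathbb R^{2m}\to\mathbb R^m$ by

$$
\begin{aligned}
H^+_{\theta,i}&=q_{n\lambda(\theta-1)}(\xi_i)+\lambda(\theta)p^+(w_i),\\
H^-_{\theta,i}&=q_{n\lambda(\theta-1)}(\xi_i)+w_i+\lambda(\theta)\big(p^-(w_i)-w_i\big)-\lambda(\theta-2)\,\mu g_i(\xi,w).
\end{aligned}
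$$

Put $y=\xi+w$, so that $H^+_0=\xi$ and $H^-_0=y$. Finally, let
$$\Psi^\pm_\theta=\lambda\big(2\|H^\pm_\theta\|/\gamma-1\big).$$
This equals zero when $\|H^\pm_\theta\|\le\gamma/2$, and one when $\|H^\pm_\theta\|\ge\gamma$.

**Lemma E.1.** *There is a constant $C_1\ge1$ such that $|\partial_\theta\Psi^\pm_\theta|\le C_1n\,\|\nabla_{\xi,y}\Psi^\pm_\theta\|$.*

*Proof.* We first show that the Jacobian of $H^\pm_\theta$ in $(\xi,w)$ has $m$th singular value at least $\frac14$ wherever $\|H^\pm_\theta\|\le\gamma$.

For $\theta\le1$, the derivative in $\xi$ is the identity. For $\theta\ge1$, let $a=n\lambda(\theta-1)$. Then $|q_a(\xi_i)+p^\pm(w_i)|\le\gamma+\mu\le\frac14$ for each $i$. Hence either $|p^\pm(w_i)|\le\frac34$ or $|q_a(\xi_i)|\ge\frac12$. By (8) and (9), the Jacobian without the $g$ term has rows of norm at least $\frac12$, and these rows have disjoint supports. The $g$ term changes each singular value by at most $\frac14$.

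In the coordinates $(\xi,y)$, the bound becomes at least $\frac18$. Since $\Psi^\pm_\theta$ is a function of $H^\pm_\theta$ that is constant for $\|H^\pm_\theta\|\ge\gamma$, the chain rule gives
$$|\partial_\theta\Psi^\pm_\theta|\le8\,\|\partial_\theta H^\pm_\theta\|\,\|\nabla_{\xi,y}\Psi^\pm_\theta\|.$$
Finally, $\|\partial_\theta H^\pm_\theta\|=\mathcal O(n)$, because $|\partial_aq_a|\le1$ and $|p^-(w)-w|\le b+1$. ∎

**Lemma E.2.** *If $\Psi^+_3<1$ and $\Psi^-_3<1$, then some active point is a zero of $\mathsf g$.*

*Proof.* We have $\|H^\pm_3\|<\gamma$, so all the factors $\chi$ equal one. Also,
$$H^-_{3,i}-H^+_{3,i}=q_b(w_i)-\mu g_i.$$
If $q_b(w_i)>0$, then (10) shows that every active point has $\nu_i\ge N$. The boundary condition on $\mathsf g$ then gives $g_i\le0$. Similarly, $q_b(w_i)<0$ implies $g_i\ge0$.

In every case, $\mu|g_i|\le|H^-_{3,i}-H^+_{3,i}|<2\gamma$. Therefore $\|g\|_1<1$.

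If no active point were a zero, $g$ would be a convex combination of signed coordinate vectors, no two of them opposite. That would give $\|g\|_1=1$. ∎

#### E.3 Proof of Lemma 8.1

For $\theta\in[0,9]$, define

$$
\Phi_\theta=\begin{cases}
\lambda(\theta)\Psi_0^+, & 0\le\theta\le1,\\
\Psi^+_{\theta-1}, & 1\le\theta\le4,\\
(1-\lambda(\theta-4))\Psi_3^++\lambda(\theta-4)(1-\Psi_3^-), & 4\le\theta\le5,\\
1-\Psi^-_{8-\theta}, & 5\le\theta\le8,\\
1-\lambda(9-\theta)\Psi_0^-, & 8\le\theta\le9.
\end{cases}
$$

Then $0\le\Phi_\theta\le1$, $\Phi_0=0$ and $\Phi_9=1$. The pieces agree at the junctions, where all their $\theta$-derivatives vanish.

Let $\kappa=1/(40C_1)$ and $x=(s,\xi)$. For $s=n\theta\in[0,9n]$, set

$$
f_{\mathsf g}(s,\xi,y)=\Phi_\theta(\xi,y)-\frac\theta9+\frac\kappa n\Big(\sqrt{1+\|\xi\|^2}-\sqrt{1+\|y\|^2}\Big).
$$

This extends smoothly and $9n$-periodically in $s$.

The substitution $\theta=s/n$ cancels the factors of $n$ in the $\theta$-derivatives of $H^\pm_\theta$, so $f_{\mathsf g}$ is tame. Moreover, $f_{\mathsf g}(0,0,y)\le0$ and $f_{\mathsf g}(s,\xi,0)\ge-1$. This proves (i). Property (ii) holds because $\mathsf g$ enters only through $g$.

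For (iii), let $c=\kappa\gamma/4$, and suppose that $\|\nabla f_{\mathsf g}\|\le c/n$. By periodicity, we may assume $\theta\in[0,9]$. The derivatives in $s$ and in $(\xi,y)$ give

$$
\partial_\theta\Phi_\theta\ge\frac19-c\ge\frac1{18},\qquad \|\nabla_{\xi,y}\Phi_\theta\|\le\frac{2\kappa}{n}. \tag{11}
$$

We rule out all but the middle interval.

- Let $\theta\in[0,1]$. Then $\nabla_\xi\Phi_\theta$ is a nonnegative multiple of $\xi$. Hence $\|\xi\|/\sqrt{1+\|\xi\|^2}\le c/\kappa=\gamma/4$, and so $\|\xi\|\le\gamma/2$. It follows that $\Psi^+_0=0$ and $\partial_\theta\Phi_\theta=0$, contradicting (11).
- Let $\theta\in[8,9]$. The same argument in the variable $y$ gives $\Psi^-_0=0$, and again $\partial_\theta\Phi_\theta=0$.
- Let $\theta\in[1,4]\cup[5,8]$. Lemma E.1 gives $|\partial_\theta\Phi_\theta|\le2C_1\kappa=1/20$, contradicting (11).

Thus $\theta\in(4,5)$, and
$$0<\partial_\theta\Phi_\theta=\lambda'(\theta-4)\,(1-\Psi^+_3-\Psi^-_3).$$
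Both $\Psi^+_3$ and $\Psi^-_3$ are therefore less than one. By Lemma E.2, projecting the at most $2^m$ active points onto the grid and querying them finds a zero of $\mathsf g$. ∎
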